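# Rewards, a Teacher, or Both? A Minimax Budget Law for Long Responses with Per-Token Teacher Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher that errs slightly on every token can be far from optimal on a long response. We determine how much of this error outcome rewards can remove. We study KL-regularized regret for responses of length $H$, assuming that the reward lies in a known finite class and that the teacher's next-token error is bounded at every prefix. We count queries, not computation.

When the reward range and log class size are polynomial in $H$, we find the leading-order minimax regret of reward-only, teacher-only, and combined learners at every budget $e^{bH}$. One explicit curve gives all three. Combined regret vanishes once $b$ exceeds the per-token *Chernoff information* between teacher and optimum. Nonadaptive reward collection instead needs the larger KL divergence, the exponent associated with coverage. For small token errors, the optimal budget is roughly the fourth root of the coverage budget. In that regime a teacher with total regret at most $K\gg\log H$ and $n$ noise-adjusted reward queries leave minimax regret $(K-2\sqrt{K\log n})_+ +o(K)$. The optimal learner regresses rewards on rollouts that mix student and teacher token by token.

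## 1 Introduction

On-policy distillation (OPD) supplies a target at every token, but the teacher's errors accumulate over the response. Reinforcement learning (RL) can expose those errors, but only on responses that the learner generates.

Anonymous (2027) asks when the two signals together beat either one at equal cost. That paper shows that a fixed gradient mixture can win in a known two-stage model near the optimum. It leaves longer responses and unseen prompts open, and its comparison classes vary only learning rates and stopping.

**The missing law.** Length changes the problem. With a fixed error per token, responses typical of the optimal policy can be exponentially rare under the teacher. Coverage-based theory then asks for a budget exponential in the KL divergence from optimum to teacher. We ask whether that price is necessary, and what a smaller budget can buy.

**Contribution and setting.** We keep the source paper's regularized regret, per-token teacher error, reward noise, and query charges. We allow long responses, fresh prompts, an unknown reward from a finite class, and arbitrary learning algorithms. We prove upper and lower bounds that match to leading order.

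**The technical challenge.** At the budgets of interest, the teacher may never produce a response typical of the optimum. The learner must nevertheless rule out a large amount of optimal probability lying somewhere it has not looked. We show that such probability always leaves evidence on responses *between* the teacher and the optimum, and that mixed rollouts reach this evidence.

**What we find.**

1. **One curve decides the three-way comparison** (Theorem 4.1). If the teacher is strictly more accurate than the reference policy, there is an exponentially wide budget range in which combined regret vanishes and each pure class has worst-case regret linear in $H$.
2. **The coverage exponent can be beaten.** The threshold for vanishing regret is the Chernoff information. Every nonadaptive reward design needs at least the KL divergence (Proposition 4.3).
3. **Token-level mixing is optimal.** One algorithm attains the whole curve without knowing the budget or the teacher's error profile (Theorem 4.2). For small errors a fixed weight suffices, and the teacher's weight falls from one to one half as the budget grows (Theorem 4.4).

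**Scope and limitations.** The teacher must be accurate at every prefix, and the reward must be realizable. Our learner computes a regularized optimal policy for its reward estimate, which may be expensive. It uses the teacher to generate rollouts. We make no claim that the source paper's gradient mixture attains these bounds.

## 2 Related Work

Table 1 lists the closest guarantees.

| Work | Setting | Governing quantity |
|---|---|---|
| Anonymous (2027) | Known two-stage model, specified updates | Local error, noise, and budget window |
| Xie et al. (2024) | General policy classes | Trajectory-level coverability |
| Foster et al. (2025) | Linear softmax policies, sampling cost | Coverage; token-level under further linear structure |
| Mousavi-Hosseini & Erdogdu (2026) | One correct response, outcome rewards | Its likelihood under the base model |
| Huang et al. (2026) | Policy optimization | Response coverage |
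| **This paper** | **Finite reward classes, per-token teacher error** | **Full regret curve; Chernoff threshold** |

Table 1: Objectives and access models differ across rows.

**Coverage.** Importance sampling needs roughly $e^{\mathrm{KL}}$ samples when the log-likelihood ratio concentrates (Chatterjee & Diaconis, 2018). The same scale governs the coverage profile of F. Chen et al. (2025). Coverability can be larger still. For policies within a factor $1\pm\delta$ per token of a uniform binary teacher, it equals $(1+\delta)^H$. The KL exponent is about $H\delta^2/2$, and ours is about $H\delta^2/8$. As the optimum becomes deterministic, our threshold approaches the KL exponent, consistent with lower bounds that hide a single correct response.

**Teacher-guided rollouts.** Sampling from a student–teacher mixture is an established technique (Ross et al., 2011; Gu et al., 2024). Geometric mixtures have been proposed for OPD (G. Chen et al., 2026; S. Chen et al., 2026), and logit mixing for preference optimization (Shi et al., 2025). Our contribution is the minimax guarantee. Sriraman et al. (2026) recover a clean expert from a noisy one under identifiability assumptions. Here the teacher's errors cannot be identified without rewards.

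**Tools.** The curve comes from binary hypothesis testing (Chernoff, 1952; Hoeffding, 1965). Choosing a tilt in each block and averaging over tilts adapts Augustin's method for channels with feedback (Nakiboğlu, 2019). Comparing normalizing constants through an intermediate distribution goes back to Bennett (1976). The reduction to online regression follows Foster & Rakhlin (2020). The general theory of Foster et al. (2021) bounds interactive problems by variational quantities but does not evaluate this one.

## 3 Problem Setup

**One performance criterion.** A prompt $x\sim P$ receives a response $y\in\mathcal A^H$, where $\mathcal A$ is a finite vocabulary. The states are the prefixes $s_t=(x,y_{<t})$. The reference policy $\pi_{\rm ref}$ and teacher $q$ are strictly positive. After rescaling rewards so that the regularization coefficient is one, the objective is
$$J(\pi)=\mathbb E_{x,\,y\sim\pi}\Big[R(x,y)-\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)}\Big].$$
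For a function $f$, let $\pi_f(y\mid x)\propto\pi_{\rm ref}(y\mid x)e^{f(x,y)}$. The optimum is $\pi^\star=\pi_R$, and regret is
$$\mathcal L(\pi)=J(\pi^\star)-J(\pi)=\mathbb E_x\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi^\star(\cdot\mid x)\big).$$

**Queries.** The learner knows $P$, $\pi_{\rm ref}$, a noise level $\sigma\ge0$, and a finite class $\mathcal F\ni R$ of functions with values in $[0,B]$. A reward query at $(x,y)$ returns $R(x,y)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The upper bounds also hold for $\sigma$-sub-Gaussian noise. A teacher query returns $q(\cdot\mid s_t)$ along one response as it is generated. The returned policy may use neither oracle.

**Costs and comparison classes.** We compare three classes of arbitrary adaptive, randomized algorithms.

- Class $\mathsf R$ has $N$ reward queries. It includes pure RL.
- Class $\mathsf D$ is given the entire teacher and no rewards. It includes pure OPD.
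- Class $\mathsf M$ has $N$ reward queries and $N$ teacher queries.

The *effective budget* is $n=N/(1+\sigma^2)$. Fixed charges for rollouts, rewards, and teacher queries change $n$ by constant factors. Our limits depend only on its exponential rate, so they already allow pure methods to spend their saved costs.

**Teacher error.** At a state $s$, define
$$e_s(\lambda)=-\log\sum_a\pi^\star(a\mid s)^\lambda q(a\mid s)^{1-\lambda},\qquad 0\le\lambda\le1.$$
Write $\langle\cdot\rangle$ for the uniform average over $\mathcal A$. An *error pattern* is a nonconstant $r:\mathcal A\to(0,\infty)$ with $\langle r\rangle=1$. Put $e_r(\lambda)=-\log\langle r^\lambda\rangle$. A policy $q$ is **$r$-accurate** if, at every state,
$$\min r\le\frac{\pi^\star(a\mid s)}{q(a\mid s)}\le\max r\quad\text{for all }a,\qquad e_s\le e_r\ \text{ on }[0,1].$$

For example, let half the entries of $r$ equal $1+\delta$ and half equal $1-\delta$. Then $r$-accuracy means exactly $|\pi^\star/q-1|\le\delta$ at every token. The condition on $e_s$ follows because $t^\lambda$ lies above its chord.

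## 4 Central Result: A Minimax Three-Way Comparison

### The regret curve

Define
$$\ell_r(b)=\sup_{0<\lambda\le1}\Big[\frac{e_r(\lambda)-b}{\lambda}\Big]_+,\qquad C_r=\max_{0\le\lambda\le1}e_r(\lambda),\qquad D_r=\langle r\log r\rangle.$$
For a uniform teacher with likelihood ratio $r$, the constant $C_r$ is the Chernoff information. Similarly, $D_r$ is the per-token $\mathrm{KL}(\pi^\star\|q)$, and $\ell_r(0)=-\langle\log r\rangle$ is the teacher's regret per token.

The function $e_r$ is strictly concave and vanishes at $0$ and $1$. It follows that $0<C_r<D_r$. The curve $\ell_r$ is continuous and nonincreasing on $[0,\infty)$, and it is positive exactly when $b<C_r$.

**Theorem 4.1 (Minimax budget law).** *Fix patterns $r,r_0$ with $e_r\le e_{r_0}$ and $[\min r,\max r]\subseteq[\min r_0,\max r_0]$. Consider all instances of horizon $H$ with an $r$-accurate teacher, an $r_0$-accurate reference, and $B,\log|\mathcal F|\le H^2$. Let $\mathfrak R^{a}$ be the minimax expected regret of class $a$. If $H\to\infty$ and $(\log n)/H\to b>0$, then*
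$$\frac{\mathfrak R^{\mathsf M}}{H}\to\ell_r(b),\qquad \frac{\mathfrak R^{\mathsf R}}{H}\to\ell_{r_0}(b),\qquad \frac{\mathfrak R^{\mathsf D}}{H}\to\ell_r(0).$$
*If $b>C_r$, then $\mathfrak R^{\mathsf M}\to0$. Giving class $\mathsf M$ the entire teacher does not change its limit. If $e_r<e_{r_0}$ on $(0,1)$, the first limit is strictly below both others exactly when $b<C_{r_0}$.*

**Interpretation.** For $C_r<b<C_{r_0}$, the combined learner becomes optimal while each pure class has worst-case regret of order $H$. Noise acts only through $n$. No subexponential difference in query prices changes the comparison. The theorem also has a negative side: removing a fixed fraction of the teacher's regret takes exponentially many rewards in the worst case.

**Proof mechanism.**

1. *An identity.* Regret is determined by reward errors under the student and under any one other response distribution, which we call a witness.
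2. *A nearby witness.* The witness need not be $\pi^\star$. It only has to make $\log(\pi^\star/p)$ large enough on average, where $p$ is the student.
3. *Reaching it.* Mixed rollouts cover such a witness at the cost specified by $\ell_r$.
4. *A flat reward.* For the converse, we hide the optimum behind a reward that is exactly zero until the response becomes unusually well aligned with it.

### An algorithm that attains the curve

Suppose $|\log(\pi^\star/q)|\le\Lambda$ at every token, for a known $\Lambda>0$. Let $\mathcal C_s$ be the set of next-token distributions $\nu$ with $e^{-\Lambda}\le\nu/q(\cdot\mid s)\le e^{\Lambda}$. For a student $p$, define
$$\tilde p(\cdot\mid s)=\arg\min_{\nu\in\mathcal C_s}\mathrm{KL}\big(\nu\,\|\,p(\cdot\mid s)\big),\qquad w_\lambda(a\mid s)\propto\tilde p(a\mid s)^\lambda q(a\mid s)^{1-\lambda}.$$
Thus $\tilde p$ is the student clipped to a band around the teacher. At each state, $w_\lambda$ minimizes $(1-\lambda)\mathrm{KL}(\nu\|q)+\lambda\,\mathrm{KL}(\nu\|\tilde p)$.

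Split the response into $I=\lceil H/h\rceil$ consecutive blocks of length at most $h=\lceil H^{1/3}\rceil$. The *mixed rollout* $w[p]$ draws an independent uniform $\lambda\in[0,1]$ for each block and generates that block from $w_\lambda$.

**Algorithm 1.** Put $v=4\sigma^2+B^2$. For $k=1,\dots,N$:

1. Set $\mu_k(f)\propto\exp\{-v^{-1}\sum_{i<k}(f(x_i,y_i)-o_i)^2\}$ on $\mathcal F$. Let $f_k=\sum_f\mu_k(f)f$ and $p_k=\pi_{f_k}$.
2. Draw $x_k\sim P$. Generate $y_k$ from $p_k$ or from $w[p_k]$, each with probability one half.
3. Query the reward at $(x_k,y_k)$ and call the observation $o_k$.

Return $\hat p=p_k$ for a uniformly random $k$.

The next guarantee holds at every horizon and lets the teacher's error vary across states.

**Theorem 4.2 (Guarantee for a given teacher).** *Assume $|\log(\pi^\star/q)|\le\Lambda$ at every token. Let numbers $b_s,\ell_s\ge0$ satisfy*
$$e_s(\lambda)\le b_s+\lambda\ell_s\qquad(0\le\lambda\le1).$$
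*Suppose $\sum_tb_{s_t}\le S$ and $\sum_t\ell_{s_t}\le L$ along every response. Then, for every $\tau\in(0,1)$, Algorithm 1 satisfies*
$$\mathbb E\mathcal L(\hat p)\le L+B\tau+4\sqrt{\frac{e^{S+\kappa}\,v\log|\mathcal F|}{N}},\qquad \kappa=I\log(1+2\Lambda h)+5\Lambda h\sqrt{\tfrac I2\log\tfrac1\tau}.$$

The algorithm does not use $b_s$ or $\ell_s$, so the bound holds for the best choice of them. Taking $\ell_s=0$ makes $S$ the largest sum of token Chernoff informations along a response. For fixed $\Lambda$ and $\tau=H^{-3}$, the overhead is $\kappa=O(H^{2/3}\log H)$.

### When reward collection cannot adapt

Call a learner *nonadaptive* if it chooses all its reward queries before seeing any reward. It may inspect the entire teacher first. Examples include fitting a reward model to teacher samples, or to samples from a frozen distilled student.

**Proposition 4.3 (Nonadaptive learners pay the KL exponent).** *Fix $0<\eta<D_r$ and use the instance class of Theorem 4.1. There is $c>0$ such that, for all large $H$, every nonadaptive learner with $N\le e^{H(D_r-\eta)}$ has worst-case expected regret at least $cH$. This holds for every $\sigma\ge0$.*

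For $r=1\pm\delta$, expansion gives $e_r(\lambda)=\lambda(1-\lambda)\delta^2/2+O(\delta^4)$ and $D_r=\delta^2/2+O(\delta^4)$. Hence $C_r/D_r\to1/4$ as $\delta\to0$. If instead $r$ concentrates on one token, then $C_r/D_r\to1$. The gain from adaptation therefore depends on the shape of the teacher's errors as well as their size.

### Small errors and a fixed mixing weight

Suppose $|\pi^\star/q-1|\le\delta<1$ at every token. Clip the student to $\mathcal C_s=\{\nu:|\nu/q-1|\le\delta\}$. For $\theta\in[0,1]$, replace the mixed rollout by the fixed tokenwise mixture
$$w=(1-\gamma)q+\gamma\tilde p,\qquad\gamma=\theta(1-\delta)/2.\tag{1}$$

**Theorem 4.4 (Square-root law).**

*(i) Assume $|\pi^\star/q-1|\le\delta<1$ at every token and $\sum_t\mathrm{KL}(q(\cdot\mid s_t)\|\pi^\star(\cdot\mid s_t))\le K$ along every response. Put $S=\theta^2K(1+\delta)^3/\{4(1-\delta)\}$. For every $\tau\in(0,1)$, Algorithm 1 with rollout (1) satisfies*
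$$\mathbb E\mathcal L(\hat p)\le(1-\theta)K+B\tau+4\sqrt{\frac{v\log|\mathcal F|}{N}\exp\Big\{\big(\sqrt S+\sqrt{\log(1/\tau)}\big)^2\Big\}}.$$

*(ii) Fix an even vocabulary size. Consider all instances with $|\pi^\star/q-1|\le\delta$ at every token and $B,\log|\mathcal F|\le H^2$. Put $K=-\frac H2\log(1-\delta^2)$. If $H\to\infty$, $\delta\to0$, $K/\log H\to\infty$, and $(\log n)/K\to a>0$, then*
$$\mathfrak R^{\mathsf M}/K\to(1-2\sqrt a)_+.$$
*If $a>1/4$, then $\mathfrak R^{\mathsf M}\to0$.*

**Reading the law.** A student weight just below $\min\{\sqrt{\log n/K},\,1/2\}$ attains this value. At small budgets the mixed rollouts mostly follow the teacher. From budget $e^{K/4}$ onward, they give student and teacher nearly equal weight.

## 5 Discussion

Under per-token teacher accuracy, the comparison between rewards, a teacher, and their combination has a leading-order answer over all algorithms. The teacher's regret fixes the starting point of the curve, and its Chernoff information fixes the endpoint. Responses typical of the optimum can remain exponentially beyond the reach of teacher sampling at a budget where learning already succeeds.

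Two questions remain open. One is whether a computationally efficient method attains the curve for structured policy classes. The other is the exact tradeoff when teacher queries are exponentially scarcer than reward queries.

## Appendix Roadmap

Appendix A reduces both upper bounds to constructing a witness. Appendices B and D give the two constructions. Appendix C proves the lower bounds and completes Theorem 4.1.

## A From a Witness to a Regret Bound

**Lemma A.1 (Online regression).** *Let $\Delta_k=R-f_k$. With either mixed rollout,*
$$\sum_{k=1}^N\mathbb E\,\mathbb E_x\big[\mathbb E_{p_k}\Delta_k^2+\mathbb E_{w[p_k]}\Delta_k^2\big]\le8v\log|\mathcal F|.$$

*Proof.* This is the standard exponential-weights argument. Let $\xi_i$ be the reward noise and $d_i(f)=(f-R)(x_i,y_i)$. Define
$$Z_k=\sum_f\exp\Big\{-\frac1v\sum_{i<k}\big(d_i(f)^2-2d_i(f)\xi_i\big)\Big\}.$$
Its summands are proportional to $\mu_k$. Also $Z_1=|\mathcal F|$, and the term $f=R$ gives $Z_{N+1}\ge1$.

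Condition on the past and on $(x_k,y_k)$. Since $2\sigma^2/v\le1/2$ and $d_k(f)^2\le v$,
$$\mathbb E\frac{Z_{k+1}}{Z_k}\le\sum_f\mu_k(f)e^{-d_k(f)^2/(2v)}\le1-\frac1{4v}\sum_f\mu_k(f)d_k(f)^2\le1-\frac{\Delta_k(x_k,y_k)^2}{4v}.$$
Apply $\log t\le t-1$ and telescope to get $\sum_k\mathbb E\Delta_k(x_k,y_k)^2\le4v\log|\mathcal F|$. Each rollout type has probability one half, which gives the claim. ∎

Fix a prompt and a student $p$. An **$(L,G,\tau)$-witness** is a distribution $m$ on responses such that
$$\mathbb E_m\log\frac{\pi^\star(y)}{p(y)}\ge-L,\qquad\Pr_m\Big(\frac{m(y)}{w[p](y)}>G\Big)\le\tau.$$
It may depend on $\pi^\star$, since it appears only in the analysis.

**Lemma A.2 (Transfer).** *Let $G\ge1$. If every positive student has an $(L,G,\tau)$-witness at every prompt, then*
$$\mathbb E\mathcal L(\hat p)\le L+B\tau+4\sqrt{Gv\log|\mathcal F|/N}.$$

*Proof.* Fix a prompt and put $p=p_k$, $w=w[p]$, and $\Delta=\Delta_k$. The function $\log(\pi^\star/p)-\Delta$ is constant in $y$. Its expectations under $p$ and $m$ therefore agree, so
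$$\mathrm{KL}(p\|\pi^\star)=\mathbb E_m\Delta-\mathbb E_p\Delta-\mathbb E_m\log(\pi^\star/p).$$
Split $\mathbb E_m\Delta$ according to whether $m\le Gw$. Using $|\Delta|\le B$ and Cauchy–Schwarz,
$$\mathrm{KL}(p\|\pi^\star)\le L+B\tau+\sqrt{G\,\mathbb E_w\Delta^2}+\sqrt{\mathbb E_p\Delta^2}\le L+B\tau+\sqrt{2G(\mathbb E_w\Delta^2+\mathbb E_p\Delta^2)}.$$
Average over the prompt, the training history, and $k$. Jensen's inequality and Lemma A.1 finish the proof. ∎

**Lemma A.3 (Clipping).** *For either choice of $\mathcal C_s$ and every $\nu\in\mathcal C_s$, the next-token distributions satisfy $\mathbb E_\nu\log(\pi^\star/p)\ge\mathbb E_\nu\log(\pi^\star/\tilde p)$.*

*Proof.* This is the projection inequality of Csiszár (1975). Optimality of $\tilde p$ along the segment toward $\nu$ gives $\sum_a(\nu-\tilde p)\log(\tilde p/p)\ge0$. Hence $\mathbb E_\nu\log(\tilde p/p)\ge\mathrm{KL}(\tilde p\|p)\ge0$. ∎

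## B Proof of the Guarantee for a Given Teacher

Fix a prompt and a positive student $p$. By Lemma A.2, Theorem 4.2 follows once we construct an $(L,e^{S+\kappa},\tau)$-witness. Since $e_s(\lambda)\le\lambda\Lambda$, we may replace $\ell_s$ by $\min(\ell_s,\Lambda)$.

**Step 1: interpolate between teacher and optimum.** At a state $s$, put $u=\pi^\star/q$ and
$$m_\lambda=q\,u^\lambda/\mathbb E_qu^\lambda.$$
Jensen's inequality and $u^\lambda\ge u\,e^{-(1-\lambda)\Lambda}$ give $e^{-(1-\lambda)\Lambda}\le\mathbb E_qu^\lambda\le1$. Thus $m_\lambda\in\mathcal C_s$.

Define
$$g(s,a)=\log\frac{\pi^\star(a\mid s)}{\tilde p(a\mid s)}+\ell_s\in[-2\Lambda,3\Lambda].$$
By Hölder's inequality, the normalizing sum $\sum_a\tilde p^\lambda q^{1-\lambda}$ of $w_\lambda$ is at most one. Consequently, for every token,
$$\log\frac{m_\lambda(a\mid s)}{w_\lambda(a\mid s)}\le\lambda\log\frac{\pi^\star(a\mid s)}{\tilde p(a\mid s)}+e_s(\lambda)\le b_s+\lambda g(s,a).\tag{2}$$

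**Step 2: choose one tilt for each block.** Let $s$ be a prefix at the start of a block. Let $\varphi_s(\lambda)$ be the expected sum of $g$ over that block when its tokens are generated from $m_\lambda$. This function is continuous. Moreover $\varphi_s(1)\ge0$, because $m_1=\pi^\star$ and each conditional mean of $g$ is then a KL divergence plus a nonnegative number.

If $\varphi_s(0)\ge0$, set $\lambda(s)=0$. Otherwise let $\lambda(s)$ be a zero of $\varphi_s$. In both cases,
$$\varphi_s(\lambda(s))\ge0,\qquad\lambda(s)\,\varphi_s(\lambda(s))=0.\tag{3}$$
Let $m$ generate each block from $m_{\lambda(s)}$, where $s$ is that block's starting prefix. Write $\lambda_j$ for the tilt in block $j$ and $Y_j$ for its sum of $g$.

**Step 3: verify the mean condition.** Every next-token distribution of $m$ lies in $\mathcal C_s$. Lemma A.3 and (3) give
$$\mathbb E_m\log\frac{\pi^\star(y)}{p(y)}\ge\mathbb E_m\sum_jY_j-\mathbb E_m\sum_t\ell_{s_t}\ge-L.$$

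**Step 4: pay for not knowing the tilts.** We have
$$\partial_\lambda\log w_\lambda(a\mid s)=\log(\tilde p/q)(a)-\mathbb E_{w_\lambda}\log(\tilde p/q),$$
whose magnitude is at most $2\Lambda$. So, for every block of tokens $y'$ following a prefix $s$,
$$\int_0^1w_\lambda(y'\mid s)\,d\lambda\ge w_{\lambda(s)}(y'\mid s)\int_0^1e^{-2\Lambda h|\lambda-\lambda(s)|}\,d\lambda\ge\frac{w_{\lambda(s)}(y'\mid s)}{1+2\Lambda h}.$$
The last integral is smallest when $\lambda(s)$ is an endpoint, and $(1-e^{-t})/t\ge1/(1+t)$. The left side is the conditional probability of the block under $w[p]$. Multiply over blocks and use (2):
$$\log\frac{m(y)}{w[p](y)}\le S+I\log(1+2\Lambda h)+\sum_{j=1}^I\lambda_jY_j.$$

**Step 5: verify the tail condition.** By (3), the terms $\lambda_jY_j$ are martingale differences under $m$. Each lies in $[-2\Lambda h,3\Lambda h]$. The Azuma–Hoeffding inequality gives
$$\Pr_m\Big(\sum_j\lambda_jY_j>t\Big)\le\exp\Big\{-\frac{2t^2}{I(5\Lambda h)^2}\Big\}.$$
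The right side equals $\tau$ at $t=5\Lambda h\sqrt{(I/2)\log(1/\tau)}$. Thus $m$ is the required witness. ∎

## C Lower Bounds and the Three-Way Comparison

In the constructions below there is one prompt. Identify $\mathcal A$ with the integers modulo $A=|\mathcal A|$, take $q=\pi_{\rm ref}$ uniform, and put $\Lambda=\max|\log r|$.

### C.1 A reward that is almost always flat

**Proposition C.1.** *Fix $L>0$ and $\lambda\in(0,1]$. Put $\rho=e^{\lambda L-He_r(\lambda)}$ and $B=L+H\Lambda+2$. There is a class of at most $A^H+1$ rewards with values in $[0,B]$, for each of which the uniform teacher is $r$-accurate, such that every learner with $N$ reward queries has worst-case expected regret at least*
$$L-B\rho-B^2\sqrt{n\rho}.$$

*Proof.* **Step 1: truncate the error pattern.** For $M\ge1$, let
$$r_M(a)=\max\{1/M,\ c_Mr(a)\},$$
with $c_M\in[0,1]$ chosen so that $\langle r_M\rangle=1$. Such a value exists by continuity: the average is at most one at $c_M=0$ and at least one at $c_M=1$. Note that $r_1\equiv1$.

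As functions of the value $r(a)$, the quantity $r_M$ is nondecreasing and $r_M-r$ is nonincreasing. The latter has mean zero, so it is nonnegative where $r$ is smallest and nonpositive where $r$ is largest. Hence $\min r\le r_M\le\max r$.

For $\alpha\in[0,1]$, concavity and then Chebyshev's sum inequality give
$$\langle r_M^\alpha-r^\alpha\rangle\ge\alpha\langle r_M^{\alpha-1}(r_M-r)\rangle\ge\alpha\langle r_M^{\alpha-1}\rangle\langle r_M-r\rangle=0.$$
A state whose likelihood ratio is a shift of $r_M$ therefore satisfies both accuracy conditions.

**Step 2: define the rewards.** For $z\in\mathcal A^H$, set
$$M_0=e^L,\qquad M_t=M_{t-1}\,r_{M_{t-1}}(y_t-z_t),\qquad R_z(y)=\log M_H.$$
Then $M_t\ge1$, the value one is absorbing, and $0\le R_z\le B$. Under $q$, the process $M_t$ is a martingale. The optimal policy is therefore
$$\pi_z^\star(y)=q(y)e^{R_z(y)-L},$$
with next-token ratio $r_{M_{t-1}}(a-z_t)$. By Step 1 the teacher is $r$-accurate. Let $\mathcal F$ consist of all $R_z$ and the zero reward.

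**Step 3: a fixed response rarely reveals anything.** Fix $y$ and draw $z$ uniformly. If $R_z(y)>0$, the truncation was never active, so
$$1<M_H\le e^L\prod_tr(y_t-z_t).$$
The arguments $y_t-z_t$ are independent and uniform. Markov's inequality for the $\lambda$th power gives
$$\Pr_z\big(R_z(y)>0\big)\le\rho.\tag{4}$$

**Step 4: adaptive queries rarely reveal anything.** Let $\mathbb P_z$ and $\mathbb P_\varnothing$ be the laws of the learner's transcript and output under $R_z$ and the zero reward. The teacher is the same in all these instances. Let $T$ be the average over $z$ of their total variation distance.

Couple the two runs through the same noise and internal randomness. They agree until a query has $R_z>0$, so (4) gives $T\le N\rho$. If $\sigma>0$, the chain rule also gives
$$\mathbb E_z\,\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_z)\le\frac{N\rho B^2}{2\sigma^2}.$$
Pinsker's and Jensen's inequalities then give $T\le B\sqrt{N\rho}/(2\sigma)$.

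If $\sigma\le1$, use $T\le\min(1,2n\rho)\le\sqrt{2n\rho}$. If $\sigma>1$, use $N/\sigma^2\le2n$. In both cases $T\le B\sqrt{n\rho}$.

**Step 5: convert to regret.** For any policy $p$,
$$\mathrm{KL}(p\|\pi_z^\star)=\mathrm{KL}(p\|q)+L-\mathbb E_pR_z\ge L-\mathbb E_pR_z.$$
Under $\mathbb P_\varnothing$ the output is independent of $z$, so (4) bounds the average of $\mathbb E_pR_z$ by $B\rho$. Passing to $\mathbb P_z$ adds at most $BT$. The worst case is at least the average. ∎

### C.2 Proof of Theorem 4.1

**Upper bounds.** Fix $0<b'<b$. Apply Theorem 4.2 with $b_s=b'$, $\ell_s=\ell_r(b')$, and $\tau=H^{-3}$. We have $\kappa=o(H)$ and $v/N\le(4+H^4)/n$, so
$$\mathfrak R^{\mathsf M}\le H\ell_r(b')+o(1).$$
Let $b'\uparrow b$ after dividing by $H$. If $b>C_r$, choosing $b'=C_r$ gives $\mathfrak R^{\mathsf M}\to0$.

For class $\mathsf R$, run the same algorithm with the known policy $\pi_{\rm ref}$ in place of the teacher and $r_0$ in place of $r$. For class $\mathsf D$, return $q$. Its KL divergence to $\pi^\star$ at each state is $e_s'(0)\le e_r'(0)=\ell_r(0)$.

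**Lower bounds.** If $\ell_r(b)=0$, there is nothing to prove. Otherwise fix $0<\ell'<\ell_r(b)$ and choose $\lambda$ with $e_r(\lambda)-b>\lambda\ell'$. In Proposition C.1 take $L=H\ell'$. Both $\rho$ and $n\rho$ decay exponentially, so regret is at least $H\ell'-o(1)$, even when the teacher is known.

These instances are admissible for large $H$. The range and log class size are $O(H)$, and the reference is $r$-accurate and hence $r_0$-accurate. Letting $\ell'\uparrow\ell_r(b)$ proves the bound for $\mathsf M$.

The same argument with $N=0$ and $b=0$ proves the bound for $\mathsf D$. For $\mathsf R$, build the family from $r_0$ and declare the teacher to be $\pi_z^\star$. This teacher is $r$-accurate and is never queried, so the proof is unchanged.

**Strict comparison.** Concavity gives $e_r(\lambda)\le\lambda\ell_r(0)$, and therefore $\ell_r(b)\le[\ell_r(0)-b]_+<\ell_r(0)$.

Suppose $b<C_{r_0}$. If $\ell_r(b)=0$, it is below $\ell_{r_0}(b)>0$. Otherwise its supremum is attained at some $\lambda\in(0,1)$, where $e_r<e_{r_0}$, so again $\ell_r(b)<\ell_{r_0}(b)$. If $b\ge C_{r_0}$, both values are zero. ∎

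### C.3 Proof of Proposition 4.3

Put $d=\lfloor\eta H/(4D_r)\rfloor$. Split each response into a prefix of length $H-d$ and a suffix of length $d$. For $z\in\mathcal A^H$, define
$$\Gamma_z=\Big\{y_{\le H-d}:\ \sum_{t\le H-d}\log r(y_t-z_t)\ge H(D_r-\eta/2)\Big\}.$$
Let $\pi_z^\star$ generate each prefix token with probabilities $r(a-z_t)/A$. It follows the same rule on the suffix if the prefix lies in $\Gamma_z$, and is uniform on the suffix otherwise.

This policy is optimal for $R_z=\log(\pi_z^\star/q)+H\Lambda\in[0,2H\Lambda]$. The teacher is $r$-accurate, and the family is admissible for large $H$.

Under $\pi_z^\star$, the sum defining $\Gamma_z$ has mean at least $H(D_r-\eta/4)$. Hoeffding's inequality gives
$$\pi_z^\star(\Gamma_z^c)\le e^{-H\eta^2/(32\Lambda^2)}.$$

Draw $z$ uniformly. Since $\langle r\rangle=1$, Markov's inequality shows that a fixed prefix lies in $\Gamma_z$ with probability at most $e^{-H(D_r-\eta/2)}$. Nonadaptive queries are independent of $z$. With probability at least $1-e^{-H\eta/2}$, none has its prefix in $\Gamma_z$.

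On that event the output $p$ does not depend on the last $d$ coordinates of $z$. Average over those coordinates. For any suffix law $\nu$ following a prefix in $\Gamma_z$, the average divergence to the optimal suffix law is $\mathrm{KL}(\nu\|q)+d\,\ell_r(0)$. The chain rule and the Gibbs variational inequality then bound average regret below by
$$\mathrm{KL}(p_{\rm prefix}\|\pi^\star_{z,\rm prefix})+d\,\ell_r(0)\,p(\Gamma_z)\ \ge\ -\log\big(e^{-d\ell_r(0)}+\pi_z^\star(\Gamma_z^c)\big).$$
Both terms inside the logarithm decay exponentially in $H$. Regret is nonnegative off the event, so the claim follows. ∎

## D Proof of the Square-Root Law

### D.1 The finite-budget guarantee

We construct a witness for rollout (1). Fix a state and write $\|f\|^2=\sum_af(a)^2/q(a)$. For $\nu,\nu'\in\mathcal C_s$, Taylor's theorem for $t\log t$ gives
$$\frac{\|\nu-\nu'\|^2}{2(1+\delta)}\le\mathrm{KL}(\nu\|\nu')\le\frac{\|\nu-\nu'\|^2}{2(1-\delta)}.\tag{5}$$
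Put $\gamma'=\theta(1+\delta)/2$ and define, token by token,
$$m=\gamma\tilde p+\gamma'\pi^\star+(1-\theta)q\in\mathcal C_s.$$
Then $m-w=\gamma'(\pi^\star-q)$. Write $k_s=\mathrm{KL}(q\|\pi^\star)$ at this state.

**Mean condition.** By (5), $\gamma'\mathrm{KL}(\pi^\star\|\tilde p)\ge\gamma\,\mathrm{KL}(\tilde p\|\pi^\star)$. Hence
$$\mathbb E_m\log\frac{\pi^\star}{\tilde p}=\gamma'\mathrm{KL}(\pi^\star\|\tilde p)-\gamma\,\mathrm{KL}(\tilde p\|\pi^\star)+(1-\theta)\big\{\mathrm{KL}(q\|\tilde p)-k_s\big\}\ge-(1-\theta)k_s.$$
Apply Lemma A.3 and sum over tokens. The mean condition holds with $L=(1-\theta)K$.

**Tail condition.** Let $0<\alpha\le1$. The second derivative of $t^{1+\alpha}$ is at most $\alpha(1+\alpha)/\min(t,1)$. Expand around $t=1$, and use $\min(m,w)\ge(1-\delta)q$ and (5):
$$\sum_a w\Big(\frac mw\Big)^{1+\alpha}\le1+\frac{\alpha(1+\alpha)}2\sum_a\frac{(m-w)^2}{\min(m,w)}\le\exp\Big\{\alpha(1+\alpha)\gamma'^2\frac{1+\delta}{1-\delta}k_s\Big\}.$$
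Divide each token's $(m/w)^\alpha$ by the right side. The running product is a supermartingale under $m$. Since $\sum_tk_{s_t}\le K$, whole responses satisfy
$$\mathbb E_m\big(m(y)/w(y)\big)^\alpha\le e^{\alpha(1+\alpha)S}.$$

Put $t=\log(1/\tau)$ and $\alpha=\min\{1,\sqrt{t/S}\}$, with $\alpha=1$ if $S=0$. Markov's inequality gives
$$\Pr_m\Big(\log\frac{m(y)}{w(y)}>(\sqrt S+\sqrt t)^2\Big)\le\exp\{\alpha^2S-2\alpha\sqrt{St}-\alpha t\}\le\tau.$$
Lemma A.2 now proves Theorem 4.4(i). ∎

### D.2 The matching limit

The function $-\log$ lies below its chord on $[1-\delta,1+\delta]$. Thus $k_s\le-\frac12\log(1-\delta^2)$, and part (i) applies with the stated $K$.

**Upper bound.** Take $\tau=H^{-3}$ and any fixed $\theta\in[0,1]$ with $\theta<2\sqrt a$. Since $\log H=o(K)$ and $\delta\to0$,
$$\big(\sqrt S+\sqrt{\log(1/\tau)}\big)^2=\theta^2K/4+o(K).$$
Regret is therefore at most $(1-\theta)K+o(1)$. Let $\theta\uparrow\min(1,2\sqrt a)$. If $a>1/4$, the choice $\theta=1$ gives vanishing regret.

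**Lower bound.** Suppose $a<1/4$ and take $r=1\pm\delta$. Using $\log\cosh t\le t^2/2$,
$$He_r(\lambda)=\lambda K-H\log\cosh(\lambda\operatorname{artanh}\delta)\ge\lambda K-\lambda^2K\big(1+O(\delta^2)\big).$$
Fix $\theta\in(2\sqrt a,1)$. Apply Proposition C.1 with $L=(1-\theta)K$ and $\lambda=\theta/2$. Then $\log\rho\le-\theta^2K/4+o(K)$, so both $\rho$ and $n\rho$ are $e^{-\Omega(K)}$.

The range and log class size are $O(H)$, so the family is admissible and its regret is at least $(1-\theta)K-o(1)$. Letting $\theta\downarrow2\sqrt a$ proves Theorem 4.4(ii). ∎
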